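# Exact Conditional Independence Testing with Spectral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of conditional independence (CI) built on learned representations can lose control of the type I error when the representations are inaccurate. Fröhlich et al. (2025) proposed that spectral structure should remove this dependence. We determine when it can be removed entirely. If the conditional expectation operator between $X$ and $Z$ has rank at most $r$, then under CI any $r+1$ observations yield an exactly fair coin: the sign of a product of two feature determinants. The resulting test has exact level at every sample size, for arbitrary features, with no smoothness and no knowledge of the conditional laws. For nonatomic $Z$, it can be made consistent against every alternative that any valid test detects. We also construct exact tests with sample complexity polynomial in $r$, and show that exact tests attain the local power envelope of all valid tests. Conversely, in any model closed under data processing of $X$, nontrivial exact tests exist if and only if the conditional laws are linearly dependent. None exist under smoothness or spectral decay alone. For operators of infinite rank, we bound the error in level by products of singular values.

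## 1 Introduction

We observe independent copies of a triple $(X,Y,Z)$ and wish to test

$$\mathcal H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad \mathcal H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

For instance, $Z$ may be a tissue image, $X$ a molecular profile and $Y$ a clinical outcome. Without $Z$, a permutation test gives exact level to any statistic, including one computed by a neural network. With a continuous $Z$, a test that is valid for all null laws has power at most its level against every alternative (Shah & Peters, 2020).

Most tests therefore assume something about *how* the law of $X$ varies with $Z$: that it is known, parametric, smooth, or learnable at a prescribed rate. Such assumptions are hard to defend when $Z$ is an image.

**From residuals to determinants.** Fröhlich et al. (2025) proposed a different division of labor. The level should require almost nothing from the learned spectral features, and only the power should depend on their quality. Their statistic does not achieve this (Section 2). We reach the goal with a different statistic and identify the structure that it needs.

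Suppose that the laws $P_{X\mid Z=z}$ span a space of dimension at most $r$. This holds, for example, when $X$ is drawn from one of $r$ unknown subtypes, with probabilities that are arbitrary functions of $Z$. For continuous real $X$ and $Y$, take $r+1$ observations and count the discordant pairs, as in Kendall's tau. Under $\mathcal H_0$, *this count is even with probability exactly one half*, however strong the confounding. The same principle applies to determinants of arbitrary learned features.

**Contributions.** We prove four results.

**i.** Under a rank bound, we give a CI test with exact finite-sample level for arbitrary features. We bound its error in level when the rank is infinite (Theorem 4.1).

**ii.** We identify the alternatives that valid tests can detect, and detect all of them with an exact test. We also give a finite-sample power guarantee that is polynomial in the rank (Theorem 4.2).

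**iii.** We compute the local power envelope of valid tests and show that exact tests attain it (Theorem 4.3).

**iv.** Among models closed under data processing, we characterize those that admit exact tests. Under a rank bound, we describe every exact test (Theorem 4.4).

**Paper organization.** Section 2 fixes notation. Section 3 constructs the tests and Section 4 states their guarantees. Section 5 gives examples, and Section 6 discusses earlier work. The proofs are in the appendix.

## 2 Background

**Data spaces.** All variables take values in standard Borel spaces. We write $S=(Y,Z)$, which Fröhlich et al. denote by $\ddot Y$. Throughout, $\alpha\in(0,1)$, $r\ge1$ and $k=r+1$.

**Operators and rank.** For random variables $A,A'$, let $\mathsf T_{AA'}:L^2(A')\to L^2(A)$ map $g$ to $\mathbb E[g(A')\mid A]$. It equals the cross-covariance operator plus $1\otimes1$. When it is compact, its singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$, and $[\![\mathsf T]\!]_k$ denotes its rank-$k$ truncation. When the density ratio $\kappa=dP_{AA'}/d(P_A\otimes P_{A'})$ exists, it is the kernel of $\mathsf T_{AA'}$. The partial covariance operator is $\mathsf T_{XS}-\mathsf T_{XZ}\mathsf T_{ZS}$.

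The operator $\mathsf T_{XA}$ has rank at most $r$ if and only if $P_{X\mid A}$ lies almost surely in one space of signed measures of dimension at most $r$ (Appendix A). Under $\mathcal H_0$, the operators $\mathsf T_{XS}$ and $\mathsf T_{XZ}$ therefore have the same rank. Our null class is

$$\mathcal P_r=\{P:\ X\perp\!\!\!\perp Y\mid Z,\ \ \operatorname{rank}\mathsf T_{XZ}\le r\}.$$

The singular functions and the law of $(Y,Z)$ are unknown and unrestricted.

**Hypothesis testing.** A test is a rejection probability $\phi\in[0,1]$ computed from the data. It is *valid* if $\mathbb E_P\phi\le\alpha$ for all $P\in\mathcal P_r$. It is *exact*, or similar, if $\mathbb E_P\phi=\alpha$ for all $P\in\mathcal P_r$. We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Spectral representation learning.** The contrastive method of Kostic et al. (2024) learns features $u(X)$, $v(S)$ and a matrix $\mathsf M$ such that $\mathsf U\mathsf M\mathsf V^*$ approximates a truncation of $\mathsf T_{XS}$. Here $\mathsf Ua=a^\top u$ and $\mathsf Va=a^\top v$, and we count the constant among the features. We write $C_{UV}=\mathbb E[u(X)v(S)^\top]$, without centering, and $\widehat C_{UV}$ for its empirical version. Unless stated otherwise, features are learned on an independent training set, on which we condition.

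**Whitening does not imply validity.** SpectralCIT adds features $w(Z)$ and uses the statistic $n\|\widehat C_{UV}-\widehat C_{UW}\widehat C_{WV}\|_F^2$. Theorem 4.1 of Fröhlich et al. asserts a chi-squared null limit from sub-Gaussianity and asymptotic whiteness of the features. These hypotheses are not sufficient.

Let $Z$ be uniform on $[-1,1]^3$. Given $Z$, let $X,Y\in\{\pm1\}$ be independent, each with mean $\operatorname{sgn}(Z_1)/2$. The features $u=X$, $v=Y$ and $w=(\operatorname{sgn}Z_2,\operatorname{sgn}Z_3)$ are bounded, centered and exactly white. Yet the statistic divided by $n$ converges to $1/16$. We do not use that theorem.

## 3 Alternating Statistics

**A fair coin.** An *alternating score* is a real measurable function $\xi(x_1,\dots,x_k;s_1,\dots,s_k)$ that changes sign whenever two of the $x_i$ are exchanged.

**Lemma 3.1.** *Suppose that $\operatorname{rank}\mathsf T_{XS}\le r$, as holds on $\mathcal P_r$. Then every alternating score, evaluated on $k$ independent observations, is symmetrically distributed about zero given $S_1,\dots,S_k$.*

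With $r$ latent classes, this is the pigeonhole principle. Two of the $k$ observations share a class, and exchanging their $X$ values preserves the law while flipping the score. We never need to know which two. The lemma covers all operators of rank $r$, whether or not they come from latent classes.

For real $X,Y$, the *Kendall score* is $\chi(x)\chi(y)$, where $\chi(x)=\prod_{i<j}\operatorname{sgn}(x_j-x_i)$. For features $u,v\in\mathbb R^k$, the *spectral score* is $\xi^{u,v}=\det[u_j(x_i)]\det[v_j(s_i)]$. For bounded features and a sample of size $\ell$, the Andréief and Cauchy–Binet identities give

$$\mathbb E\,\xi^{u,v}=k!\,\det C_{UV},\qquad \det\widehat C_{UV}=\ell^{-k}\sum_{|I|=k}\xi^{u,v}\big((X_i)_{i\in I};(S_i)_{i\in I}\big).\tag{1}$$

Thus every $k\times k$ minor of an empirical cross-moment matrix of bounded features has mean exactly zero on $\mathcal P_r$.

> **Algorithm 1: Parity test**
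>
> 1. Cut the test sample into $B$ blocks of size $k$.
> 2. For $b=1,\dots,B$, choose an alternating score using the training set and the earlier blocks. Let $\varepsilon_b$ be its sign on block $b$, with zero replaced by an independent fair sign.
> 3. Reject if $\sum_b\varepsilon_b$ exceeds the $1-\alpha$ quantile of a sum of $B$ fair signs, randomizing at the quantile as usual.

**From minors to a chi-squared test.** Keeping one bit per block loses information. To recover it, take features $u=(u_0,u_1)$ and $v=(v_0,v_1)$ in $\mathbb R^r\times\mathbb R^d$, and split $C=C_{UV}$ into the corresponding blocks $C_{00},C_{01},C_{10},C_{11}$. Let $\Psi(C)\in\mathbb R^{d^2}$ list the $k\times k$ minors obtained by adding one row and one column to $C_{00}$. If $C_{00}$ is invertible, then

$$\Psi(C)=\det(C_{00})\operatorname{vec}\big(C_{11}-C_{10}C_{00}^{-1}C_{01}\big).\tag{2}$$

This Schur complement takes the place of the partial covariance. Define

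$$\psi=\operatorname{vec}\Big[(u_1-C_{10}C_{00}^{-1}u_0)(v_1-C_{01}^\top C_{00}^{-\top}v_0)^\top\Big],\qquad \Lambda=\mathbb E[\psi\psi^\top].$$

Let $G\sim N(0,I_{d^2})$, and let $\varphi:\mathbb R^{d^2}\to[0,1]$ satisfy $\mathbb E\varphi(G)=\alpha$. The main example is the chi-squared test with $d^2$ degrees of freedom. We reproduce $\varphi$ by a martingale that starts at $\alpha$ and never leaves $[0,1]$, following the hedging proof of the central limit theorem (Shafer & Vovk, 2001). For $n\ge3$, put $\eta=1/\log n$ and

$$F(t,w)=\eta\alpha+(1-\eta)\,\mathbb E\,\varphi\Big(\sqrt{1-\eta}\,w+\sqrt{1-(1-\eta)t}\;G\Big),\qquad 0\le t\le1 .$$

> **Algorithm 2: Hedged test**
>
> Input: $n$ observations, and features such that all entries of $uv^\top$ are bounded by $K$ in absolute value.
>
> 1. On the first $\lceil\sqrt n\rceil$ observations, compute the plug-in estimate $\widehat H$ of $\Lambda^{-1/2}/\det C_{00}$. Set $\widehat H=0$ if it is undefined.
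> 2. Cut the rest into $B$ full blocks of size $\ell=k\lceil n^{1/8}\rceil$, with empirical matrices $\widehat C^{(b)}$. Put $\zeta_b=\sqrt\ell\,\widehat H\Psi(\widehat C^{(b)})$ and $w_b=B^{-1/2}\sum_{i\le b}\zeta_i$. Note that $|\zeta_b|\le R:=\sqrt\ell\,\|\widehat H\|\,d\,k!\,K^k$.
> 3. Put $M_0=\alpha$ and $g_b=B^{-1/2}\nabla_wF((b-1)/B,w_{b-1})$. If $R|g_b|\le\min(M_{b-1},1-M_{b-1})$, set $M_b=M_{b-1}+g_b^\top\zeta_b$. Otherwise set $M_b=M_{b-1}$.
> 4. Reject with probability $M_B$.

## 4 Exact CI Testing with Spectral Representations

**Validity for arbitrary features.** The first result assumes nothing about the learner.

**Theorem 4.1 (Validity).** *Run Algorithm 1 with any alternating scores.*

*(a) Under every $P\in\mathcal P_r$, the signs $\varepsilon_1,\dots,\varepsilon_B$ are independent and fair. The test is exact.*

*(b) Let $P$ be any law satisfying $\mathcal H_0$ for which $\mathsf T_{XZ}$ is Hilbert–Schmidt, with kernel $\kappa$ and singular values $\sigma_j$. Then the rejection probability is within $\Delta_k\sqrt{B/2}$ of $\alpha$, where*

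$$\Delta_k:=\frac1{k!}\big\|\det[\kappa(x_i,z_j)]\big\|_{L^1(P_X^k\otimes P_Z^k)}\le\Big(\sum_{j_1<\dots<j_k}\sigma_{j_1}^2\cdots\sigma_{j_k}^2\Big)^{1/2}\le\frac{\|\mathsf T_{XZ}\|_{\rm HS}^k}{\sqrt{k!}} .$$

Under $\mathcal H_0$ we have $\mathsf T_{XY}=\mathsf T_{XZ}\mathsf T_{ZY}$. By Lemma 3.1 with $Y$ in place of $S$, a score that ignores $Z$ is therefore exact as soon as *either* $\mathsf T_{XZ}$ or $\mathsf T_{YZ}$ has rank at most $r$.

**Power.** Under an alternative $Q$, what matters is the rank of $\mathsf T_{XS}$.

**Theorem 4.2 (Power).**

*(a) If $Z$ is nonatomic under $Q$ and $\operatorname{rank}\mathsf T_{XS}\le r$, every valid test has power at most $\alpha$ against $Q$, at every sample size.*

*(b) There is a training rule for which the power of Algorithm 1 tends to one against every $Q$ with $\operatorname{rank}\mathsf T_{XS}>r$, as the training and test sizes grow.*

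*(c) Let $u,v\in\mathbb R^k$ be features with the entries of $uv^\top$ bounded by $K$ in absolute value. Let $0<\sigma\le Kk$ and $\beta\in(0,1)$. There is an exact test, computable in time linear in $n$, whose power is at least $1-\beta$ whenever $\sigma_k(C_{UV})\ge\sigma$ and*

$$n\ \ge\ c\,\frac{K^2k^3\log(2k)}{\sigma^2}\log\frac2{\alpha\beta}.$$

*Here $c$ is a numerical constant. One may take $\sigma=\sigma_k(\mathsf T_{XS})/4$ if $\mathsf T_{XS}$ is compact with rank above $r$ and*

$$\max\{\|\mathsf U^*\mathsf U-I\|,\|\mathsf V^*\mathsf V-I\|\}\le\tfrac12,\qquad \big\|[\![\mathsf T_{XS}]\!]_k-\mathsf U\mathsf M\mathsf V^*\big\|\le\tfrac18\sigma_k(\mathsf T_{XS}).\tag{3}$$

The two errors in (3) are the counterparts of $\mathcal E_m^{\rm val}$ and $\mathcal E_m^{\rm pow}$ in Fröhlich et al. Neither needs to vanish, and neither affects the level. The features come from the ordinary contrastive problem for the pair $(X,S)$, so no bi-level optimization is needed.

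If $\mathsf T_{XZ}$ has rank exactly $r$, the alternatives in (a) are those for which the range of the partial covariance operator lies inside the range of $\mathsf T_{XZ}$. All other conditional dependence is detectable.

**Efficiency.** We next show that exactness costs no local power. Fix $P\in\mathcal P_r$ and a bounded $h(X,S)$ with $\mathbb E_Ph=0$. Consider $n$ observations from $dQ_n=(1+h/\sqrt n)\,dP$. The quantities $C$, $\psi$ and $\Lambda$ are computed under $P$.

**Theorem 4.3 (Efficiency).**

*(a) Algorithm 2 is exact for all $n\ge3$ and all bounded features. Suppose that $C_{00}$ and $\Lambda$ are invertible and that $\varphi$ is almost everywhere continuous. Then, under $Q_n$,*

$$M_B-\varphi(W_n)\to0\ \text{ in probability},\qquad W_n:=(n\Lambda)^{-1/2}\sum_{i=1}^n\psi(X_i,S_i)\ \Rightarrow\ N\big(\Lambda^{-1/2}\mathbb E_P[h\psi],I\big).$$

*The same holds if the algorithm uses uniformly bounded features that converge to $u,v$ in $L^2(P)$, at any rate.*

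*(b) Suppose that under $P$ the variable $Z$ is nonatomic, $\mathsf T_{XZ}$ has rank exactly $r$, and its kernel is bounded away from $0$ and $\infty$. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the closed span of the products $f(X)g(S)$, where $f,g$ are square integrable, $\mathbb E[f(X)\mid S]=0$ and $\mathbb E[g(S)\mid X]=0$. Then*

$$\lim_{n\to\infty}\ \sup_{\phi\ \mathrm{valid}}\mathbb E_{Q_n}\phi\ =\ \lim_{n\to\infty}\ \sup_{\phi\ \mathrm{exact}}\mathbb E_{Q_n}\phi\ =\ \Phi\big(\|\Pi h\|-z_{1-\alpha}\big).$$

Part (a) gives a test that has exact level and is asymptotically equivalent to a chi-squared test on the learned features. In (b), take $h=f(X)g(Y,Z)$ with $\mathbb E[f\mid Z]=\mathbb E[g\mid Z]=0$. Then $\Pi h=h$, so an exact test matches the likelihood ratio test of the *simple* null $P$.

**Necessity.** Could another assumption give exact tests? Fix nonatomic reference probability measures for $X$, $Y$ and $Z$, and take all densities with respect to them.

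A *model* is a nonempty set $\mathcal M$ of conditional densities $p(x\mid z)$ that is closed under data processing. This means that if $p\in\mathcal M$ and $\gamma(x'\mid x)$ is a conditional density, then $\int\gamma(x'\mid x)p(x\mid z)\,dx$ is in $\mathcal M$. Upper bounds on rank, singular values and mutual information have this property. So do smoothness conditions in total variation or Hellinger distance.

A test is *exact for $\mathcal M$* if it has mean $\alpha$ under every density $p(x\mid z)\nu(y,z)$, with $p\in\mathcal M$ and $\nu$ arbitrary. We call $\mathcal M$ *dependent at order $n$* if there is a set $D\subset\mathcal Z^n$ of positive measure such that, for each $p\in\mathcal M$, the densities $p(\cdot\mid z_1),\dots,p(\cdot\mid z_n)$ are linearly dependent for almost every $z\in D$.

**Theorem 4.4 (Necessity).** *Consider tests on $n$ observations.*

*(a) If $\mathcal M$ is not dependent at order $n$, every test that is exact for $\mathcal M$ has power $\alpha$ against every law with a density. If it is dependent at order $n$, some exact test has power above $\alpha$ against an alternative whose density of $X$ given $Z$ lies in $\mathcal M$.*

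*(b) Let $\mathcal M$ consist of all $p$ for which the densities $p(\cdot\mid z)$ span at most $r$ dimensions. A test $\phi$ that is symmetric in the observations is exact for $\mathcal M$ if and only if, almost everywhere,*

$$\phi=\alpha+\sum_{I\subset\{1,\dots,n\},\ |I|=r+1}\xi_I,$$

*where each $\xi_I$ is a bounded function of the sample that is alternating in $(x_i)_{i\in I}$.*

For an application of (a), let $\mathcal Z$ be a unit cube with first coordinate $t(z)$. Take $p(x\mid z)=1+\epsilon\sum_{j=1}^{n-1}t(z)^jf_j(x)$, with $f_j$ bounded, centered and linearly independent. By the Vandermonde determinant, $n$ of these densities are almost surely linearly independent. For small $\epsilon$, this $p$ satisfies any given Hölder bound with a positive constant. It also satisfies any strictly positive bounds on $\sigma_2,\sigma_3,\dots$, whatever the law of $Z$. Hence none of these assumptions admits a nontrivial exact test, at any sample size.

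## 5 Examples

**Latent classes and direct effects.** Suppose that $P_{X\mid Z=z}=\sum_{j\le r}\pi_j(z)F_j$, with unknown laws $F_j$ and unknown measurable weights $\pi_j$. Then all three of our tests are exact. This includes the case where $X$ depends on $Z$ through an unknown partition into $r$ cells.

Now let $Y=g(X,Z)+\epsilon$ with independent standard Gaussian noise. Suppose that, for a set of $z$ of positive probability, the conditional law of $g(X,z)$ has at least $k$ support points. The law of $X$ given $(y,z)$ is proportional to $e^{yg-g^2/2}P_{X\mid Z=z}$. A nonzero combination of $k$ distinct exponentials has at most $k-1$ real zeros, so these laws are linearly independent for any $k$ distinct values of $y$. Theorem 4.2(b) therefore detects every such effect.

**Post-nonlinear model.** This model can have infinite rank. For $\rho<1$, let $\mathcal G_\rho$ consist of the null laws with

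$$X=f\big(t\,m(Z)+\sqrt{1-t^2}\,\epsilon\big),\qquad 0\le t\le\rho .$$

Here $f$ and $m$ are arbitrary measurable functions, $m(Z)$ and $\epsilon$ are standard Gaussian, and $\epsilon$ is independent of $S$.

**Proposition 5.1.** *On $\mathcal G_\rho$, the rejection probability of Algorithm 1 is within $\rho^{k(k-1)/2}\sqrt{B/2}$ of $\alpha$, for any scores. For each $\tau\in(\rho,1)$, there are block counts $B_k$ such that, as $k\to\infty$, the level tends to $\alpha$ uniformly on $\mathcal G_\rho$, while the Kendall score has power tending to one whenever $(X,Y)$ has continuous marginals and a Gaussian copula with correlation at least $\tau$.*

The first benchmark of Fröhlich et al. has $\rho^2=16/(16+d_Z)$. With $d_Z=300$, $1000$ observations and $k=4$, the error in level is below $0.002$, whatever the nonlinearities and the features.

## 6 Related Work

**Hardness and learned representations.** Shah & Peters (2020) proved that uniform validity precludes power, and Sutherland (2026) treats pointwise asymptotic level. The proof of Theorem 4.2(a) adapts Shah and Peters' idea of hiding information in the fine structure of $Z$. He et al. (2025) trace failures of kernel tests to regression error. Thams & Lundborg (2026) handle insufficient embeddings through a declared tolerance on the discarded signal. Recent kernel and permutation versions of residual tests still impose regression rates (Bergen et al., 2026; Ai & Niu, 2026).

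**Finite-sample tests of CI.** Such guarantees are known when $P_{X\mid Z}$ is given (Candès et al., 2018; Berrett et al., 2020), when one can condition on a sufficient statistic (Huang & Janson, 2020), and in linear models (Lei & Bickel, 2021). Local permutation tests are exact on ties and approximately valid under smoothness (Kim et al., 2022; Chen et al., 2026). Ties are the simplest case of linear dependence among conditional laws. For $r=1$, Theorem 4.4(b) is the classical description of similar tests as permutation tests (Lehmann & Stein, 1949).

**Rank tests and similar tests.** Rank restrictions are standard tools for latent variables (Kasahara & Shimotsu, 2014; Miao et al., 2018; Kwon & Mbakop, 2021). The Schur complement in (2) underlies the asymptotic rank test of Cragg & Donald (1996). Unbiased estimates of determinants are used by Kong (2020), and by Sturma et al. (2024) with bootstrap calibration. Wijsman (1958) builds similar tests from polynomial constraints in exponential families, and McCormack (2025) builds unbiased tests from polynomials in discrete models. We are not aware of earlier work giving Lemma 3.1 as a distribution-free pivot, or the exact efficiency and necessity results above.

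## 7 Conclusions

Under a rank bound, the level of a CI test can be separated completely from the quality of its learned representations. Exact tests then detect everything that valid tests detect, and they have the same local power envelope. Among models closed under data processing, linear dependence of the conditional laws is the only source of exactness.

**Limitations.** The user must supply $r$, or a bound on the singular values. By Theorem 4.2(a), dependence inside the confounding subspace is invisible when $Z$ is nonatomic, so $X$ must take more than $r$ values. The parity signal can be exponentially small in $r$. The tests of Theorems 4.2(c) and 4.3 avoid this loss by randomizing, and we have analyzed their level only at finite rank. We do not claim that the factor $k^3$ is optimal, and we report no experiments.

## Appendix A. Derivation of the Fair Coin

We fix a countable generating algebra on each space.

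**Rank and conditional laws.** If $\operatorname{rank}\mathsf T_{XA}\le r$, there are functions $p_j,q_j$ such that $\mathbb E[f(X)\mid A]=\sum_{j\le r}\langle f,p_j\rangle q_j(A)$ for all $f\in L^2(X)$. Applying this to indicators from the algebra gives $P_{X\mid A}=\sum_jq_j(A)\,p_jP_X$ almost surely.

Conversely, suppose that $P_{X\mid A}\in\operatorname{span}(\nu_1,\dots,\nu_r)$ almost surely. For bounded $f$, the function $\mathbb E[f(X)\mid A]$ is then determined linearly by the $r$ numbers $\int f\,d\nu_j$. Bounded functions are dense in $L^2(X)$, so the rank is at most $r$.

**Proof of Lemma 3.1.** Given $S_1,\dots,S_k$, the $X_i$ are independent, and their laws $P_1,\dots,P_k$ are linearly dependent. For a bounded alternating $\xi$, the map

$$(P_1,\dots,P_k)\mapsto\int\xi\,d(P_1\otimes\cdots\otimes P_k)$$

is an alternating multilinear form on signed measures. It therefore vanishes on linearly dependent arguments. For a general $\xi$, apply this to $g(\xi)$, which is alternating for every bounded odd $g$. We get $\mathbb E[g(\xi)\mid S_1,\dots,S_k]=0$ for all such $g$, which is the claimed symmetry. ∎

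## Appendix B. Proofs of Statistical Results

### B.1 Proof of Theorem 4.1

**(a)** Condition on the training set and on all that precedes block $b$. The score is then fixed, and $\varepsilon_b$ is fair by Lemma 3.1.

**(b)** A block has density $\prod_i\kappa(x_i,z_i)$ with respect to $P_X^k\otimes P_S^k$. Averaging over permutations of the $x_i$ gives, for bounded alternating $\xi$,

$$\mathbb E\,\xi=\frac1{k!}\int\xi\,\det[\kappa(x_i,z_j)]\,dP_X^k\,dP_S^k.\tag{4}$$

Hence the mean of $\varepsilon_b$ given the past is at most $\Delta_k$ in absolute value. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. By the chain rule and Pinsker's inequality, the law of $(\varepsilon_b)$ is within $\Delta_k\sqrt{B/2}$ of uniform in total variation.

Write the singular value decomposition as $\kappa=\sum_j\sigma_jp_j\otimes q_j$. The Cauchy–Binet formula gives the following expansion, first for finite sums and then in $L^2$:

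$$\det[\kappa(x_i,z_j)]=\sum_{|J|=k}\Big(\prod_{j\in J}\sigma_j\Big)\det[p_j(x_i)]_{j\in J}\,\det[q_j(z_i)]_{j\in J}.$$

The determinants $\det[p_j(x_i)]_{j\in J}$ are orthogonal with squared norm $k!$, and likewise for $q$. This gives the first bound on $\Delta_k$. The second follows by expanding $(\sum_j\sigma_j^2)^k$. ∎

### B.2 Proof of Theorem 4.2

**(a)** Represent $Y=y(Z,U)$ with $U$ uniform on $(0,1]$ and independent of $Z$. Draw $X$ from $q(Z,U):=Q_{X\mid S=(y(Z,U),Z)}$. The map $q$ takes values among the probability measures in a fixed space of dimension at most $r$.

For $J$ a power of two, let $q_J(z,j)$ be the average of $q(z,\cdot)$ over $((j-1)/J,j/J]$. Let $Q_J$ be the law obtained by drawing $X$ from $q_J(Z,\lceil JU\rceil)$ instead. Martingale convergence in the finite-dimensional space gives $Q_J\to Q$ in total variation.

Partition $\mathcal Z$ into finitely many cells of probability at most $\eta$. Give each cell an independent uniform label in $\{1,\dots,J\}$, and let $j(z)$ be the label of the cell containing $z$. Given the labels, draw $Z\sim Q_Z$, draw $U$ uniformly from the $j(Z)$-th interval, set $Y=y(Z,U)$, and independently draw $X\sim q_J(Z,j(Z))$. This law belongs to $\mathcal P_r$.

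After averaging over the labels, a sample of size $n$ has the same law as a sample from $Q_J$ on the event that the $Z_i$ fall in distinct cells. That event fails with probability at most $n^2\eta$. Thus $\mathbb E_{Q_J}\phi\le\alpha+n^2\eta$ for every valid $\phi$. Let $\eta\to0$ and then $J\to\infty$.

**(b)** Enumerate all tuples of disjoint sets $A_1,\dots,A_k$ in the algebra for $X$ and disjoint sets $E_1,\dots,E_k$ in the algebra for $S$. With the corresponding indicator features, $\xi^{u,v}\in\{0,\pm1\}$. By (1), its mean is $k!\det[Q(A_i\times E_j)]$.

Simple functions are dense in $L^2$. If $\operatorname{rank}\mathsf T_{XS}>r$, some pair of finite partitions therefore has a probability table of rank at least $k$, and some tuple has a positive determinant.

Given $m$ training points, choose among the first $m$ tuples one with the largest empirical determinant. By Hoeffding's inequality and a union bound, these $m$ determinants are estimated uniformly to within $o_P(1)$. With probability tending to one, the signs $\varepsilon_b$ are thus i.i.d. with mean at least a fixed positive constant. The law of large numbers gives the claim.

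**(c)** We construct from $2\ell$ observations a variable $\zeta\in[-1,1]$ that has mean zero on $\mathcal P_r$, and mean at least $1/2$ when $\sigma_k(C_{UV})\ge\sigma$. Put

$$t=\sqrt{2\ell\log(40k^2)},\qquad\lambda=t/\ell,\qquad\theta=\frac{4Kk^{3/2}}{\sigma\ell}.$$

Take the least $\ell$ with $\theta t\le1/20$. Then $\ell=O(K^2k^3\log(2k)/\sigma^2)$ and $\theta\le\lambda$.

*A ratio of determinants.* Let $c_i=u(X_i)v(S_i)^\top$ and $D_i=(c_{2i}-c_{2i-1})/(2K)$. The entries of $D_i$ lie in $[-1,1]$. For $\delta\in\{\pm1\}^\ell$, exchange observations $2i-1$ and $2i$ whenever $\delta_i=-1$. Let $C'(\delta)$ and $C''(\delta)$ be the resulting averages of the $c_i$ over odd and even positions. Then $C''-C'=(2K/\ell)\sum_i\delta_iD_i$. Define

$$N(\delta)=\max_{a,b}\Big|\sum_i\delta_iD_{i,ab}\Big|,\qquad g(\delta)=\mathbf 1\{\sigma_k(C')\ge\sigma/2\},\qquad L(\delta)=g(\delta)\frac{\det C''}{\det C'},$$

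with $L=0$ when $g=0$. The moduli of the eigenvalues of a $k\times k$ matrix $A$ sum to at most $\sqrt k\|A\|_F$. Hence $|\det(I+A)-1|\le e^{\sqrt k\|A\|_F}-1$. Taking $A=C'^{-1}(C''-C')$ gives

$$|L-g|\le e^{\theta N}-1.\tag{5}$$

The two halves are independent. By (1) and Lemma 3.1, $\mathbb EL(\mathbf 1)=0$ on $\mathcal P_r$.

*Bounding the ratio without changing its mean.* Draw $\delta$ from the following density with respect to the uniform law on $\{\pm1\}^\ell$. It is a mixture of $2k^2$ product laws:

$$\omega(\delta)=\frac1{2k^2}\sum_{a,b,\pm}\ \prod_i\frac{e^{\pm\lambda\delta_iD_{i,ab}}}{\cosh(\lambda D_{i,ab})}\ \ge\ \frac{e^{\lambda N(\delta)-\lambda^2\ell/2}}{2k^2}.$$

Set

$$\zeta_0=L(\mathbf 1)\,\mathbf 1\{N(\mathbf 1)\le t\}+\frac{L(\delta)}{\omega(\delta)}\,\mathbf 1\{N(\delta)>t\}.$$

Given the data, the second term has mean $2^{-\ell}\sum_\delta L(\delta)\mathbf 1\{N(\delta)>t\}$. Exchanging observations preserves their joint law, so $\mathbb E\zeta_0=\mathbb EL(\mathbf 1)$.

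By (5) and $\theta\le\lambda$, the second term is at most $2k^2e^{\theta t-t^2/(2\ell)}<0.06$ in absolute value. The first is within $e^{\theta t}-1<0.06$ of $g(\mathbf 1)\mathbf 1\{N(\mathbf 1)\le t\}$. Thus $\zeta=\zeta_0/1.12$ lies in $[-1,1]$ and has mean zero on $\mathcal P_r$.

*Power.* By Hoeffding's inequality, each of the events $N(\mathbf 1)>t$ and $\max_{a,b}|C'(\mathbf 1)-C_{UV}|_{ab}>Kt/\ell$ has probability at most $1/20$. Outside the second event, $\|C'(\mathbf 1)-C_{UV}\|\le kKt/\ell\le\sigma/2$. If $\sigma_k(C_{UV})\ge\sigma$, it follows that $\mathbb E\zeta\ge(0.9-0.12)/1.12>1/2$.

On each of $B$ disjoint groups of $2\ell$ observations, draw a sign with mean $\zeta$, and apply step 3 of Algorithm 1. This test is exact and takes time $O(nk^2)$ given the features. By Hoeffding's inequality, $B=O(\log(2/(\alpha\beta)))$ gives power at least $1-\beta$.

*Condition (3).* Write $\mathsf T=\mathsf T_{XS}$ and $\sigma_k=\sigma_k(\mathsf T)$. Factor $\mathsf U=\mathsf U_0A$ and $\mathsf V=\mathsf V_0A'$, where $\mathsf U_0,\mathsf V_0$ are isometries and $\sigma_{\min}(A),\sigma_{\min}(A')\ge2^{-1/2}$. Then $\mathsf U\mathsf M\mathsf V^*=\mathsf U_0\mathsf M_0\mathsf V_0^*$, and $\sigma_k(\mathsf M_0)\ge7\sigma_k/8$ by Weyl's inequality.

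Let $\mathsf P$ project onto the orthogonal complement of the range of $[\![\mathsf T]\!]_k$. Then $\|\mathsf P\mathsf U_0\mathsf M_0\|\le\sigma_k/8$, so $\|\mathsf P\mathsf U_0\|\le1/7$. The operator $\mathsf T-[\![\mathsf T]\!]_k=\mathsf P\mathsf T$ has norm at most $\sigma_k$. Therefore

$$\|\mathsf U_0^*\mathsf T\mathsf V_0-\mathsf M_0\|\le\sigma_k/8+\sigma_k/7 .$$

This gives $\sigma_k(\mathsf U_0^*\mathsf T\mathsf V_0)\ge\sigma_k/2$. Since $C_{UV}=\mathsf U^*\mathsf T\mathsf V$, we get $\sigma_k(C_{UV})\ge\sigma_k/4$. ∎

### B.3 Proof of Theorem 4.3

**(a)** *Exactness.* Condition on the observations of step 1. On $\mathcal P_r$, the $\zeta_b$ are independent, and they have mean zero by (1) and Lemma 3.1. Both $g_b$ and the decision to skip a step depend only on earlier blocks. Hence $(M_b)$ is a martingale with values in $[0,1]$, and $\mathbb EM_B=\alpha$.

*Linearization.* We now work under $P$. The matrix $C$ has rank $r$, so its Schur complement vanishes. Differentiating (2) gives

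$$D\Psi(C)[uv^\top]=\det(C_{00})\,\psi,\qquad D\Psi(C)[C]=0 .$$

In particular, $\mathbb E\psi=0$. Since $\Psi$ is a polynomial and the features are bounded,

$$\sqrt\ell\,\Psi(\widehat C^{(b)})=\det(C_{00})\,\ell^{-1/2}\sum_{i\in\text{block }b}\psi(X_i,S_i)+\varrho_b,\qquad\mathbb E|\varrho_b|^2=O(1/\ell).$$

The $\varrho_b$ are independent. They have mean zero because the other two terms do. Moreover, $\widehat H$ is a smooth function of empirical moments near their limits, so its error is $O_P(n^{-1/4})$. Let $\Gamma$ be the covariance of $\zeta_b$ given step 1. We obtain

$$w_B=W_n+o_P(1),\qquad\|\Gamma-I\|=O_P(\ell^{-1/2}),\qquad R=O_P(\sqrt\ell).\tag{6}$$

*Tracking.* The function $F$ solves $\partial_tF=-\frac12\operatorname{tr}\nabla_w^2F$, with $F(0,0)=\alpha$. It is a Gaussian smoothing of a bounded function, with variance at least $\eta$. Its derivatives of order $j\le4$ in $w$ are therefore $O(\eta^{-j/2})$ uniformly.

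Put $F_b=F(b/B,w_b)$. Taylor's formula gives

$$F_b-F_{b-1}=g_b^\top\zeta_b+\frac1{2B}\Big\langle\nabla_w^2F\big(\tfrac{b-1}B,w_{b-1}\big),\,\zeta_b\zeta_b^\top-I\Big\rangle+O\Big(\frac{(1+R)^3}{\eta^2B^{3/2}}\Big).$$

Let $\widetilde M_b=\alpha+\sum_{i\le b}g_i^\top\zeta_i$. Split $\zeta_b\zeta_b^\top-I$ into $\zeta_b\zeta_b^\top-\Gamma$ and $\Gamma-I$. The first part sums to a martingale, to which we apply Doob's inequality. Given step 1, this yields

$$\mathbb E\max_b|\widetilde M_b-F_b|=O\Big(\eta^{-2}\big(\|\Gamma-I\|+(1+R)^3B^{-1/2}\big)\Big)=o_P(\eta),$$

by (6), $\ell\asymp n^{1/8}$ and $B\asymp n^{7/8}$.

Now $F$ takes values in $[\eta\alpha,1-\eta(1-\alpha)]$, and $\max_bR|g_b|=o_P(\eta)$. By induction on $b$, no step is skipped, with probability tending to one. Hence $M_B=F(1,w_B)+o_P(1)$.

If $x_n\to x$ and $\varphi$ is continuous at $x$, then $F(1,x_n)\to\varphi(x)$. By (6), $(w_B,W_n)\Rightarrow(G,G)$. The extended continuous mapping theorem gives $M_B-\varphi(W_n)\to0$ in probability under $P$.

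The log-likelihood ratio of $Q_n^n$ to $P^n$ is $n^{-1/2}\sum_ih(X_i,S_i)-\|h\|^2/2+o_P(1)$. Contiguity and Le Cam's third lemma (van der Vaart, 1998, Chapter 6) give the statement under $Q_n$.

For convergent features, the bounds above hold uniformly for large $n$. The corresponding $\psi_n$ has mean *exactly* zero and tends to $\psi$ in $L^2(P)$. Thus $n^{-1/2}\sum_i(\psi_n-\psi)(X_i,S_i)=o_P(1)$, and the conclusion is unchanged.

**(b)** *Upper bound.* Write the kernel of $\mathsf T_{XS}$ as $\kappa=p(x)^\top q(s)$, where $p$ and $q$ each have $r$ linearly independent components. These are bounded: for example, $p(x)=(\mathbb E\,qq^\top)^{-1}\int\kappa(x,s)q(s)\,dP_S$.

For bounded $\dot p,\dot q$ and small $t$, let $P_t$ have density proportional to $(p+t\dot p)^\top(q+t\dot q)$ with respect to $P_X\otimes P_S$. This density is positive because $\kappa$ is bounded below. Uniformly,

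$$dP_t/dP=1+t(a-\mathbb E_Pa)+O(t^2),\qquad a=(\dot p^\top q+p^\top\dot q)/\kappa .$$

Under $P_t$, the variable $Z$ is nonatomic and $\mathsf T_{XS}$ has rank at most $r$. By Theorem 4.2(a), every valid test has level at most $\alpha$ at $P_t$.

Under $P_{1/\sqrt n}^n$, the log-likelihood ratio of $Q_n^n$ to $P_{1/\sqrt n}^n$ converges to $N(-\tau^2/2,\tau^2)$, where $\tau=\|h-a+\mathbb E_Pa\|\le\|h-a\|$. By the Neyman–Pearson lemma, the limiting power of valid tests is at most $\Phi(\|h-a\|-z_{1-\alpha})$.

The functions $a$ form a linear space. A function $\xi\in L^2(P)$ is orthogonal to it exactly when

$$\int\xi\,(\dot p^\top q+p^\top\dot q)\,d(P_X\otimes P_S)=0\quad\text{for all bounded }\dot p,\dot q .$$

Equivalently, $\xi\in\operatorname{span}(p)^\perp\otimes\operatorname{span}(q)^\perp$. The norms of $L^2(P)$ and $L^2(P_X\otimes P_S)$ are equivalent, so this space is the range of $\Pi$. Hence $\inf_a\|h-a\|=\|\Pi h\|$.

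*Attainment.* If $\Pi h=0$, use the constant test. Otherwise, approximate $\Pi h$ in $L^2(P)$ by a nonzero $\xi=f(X)^\top A\,g(S)$. Here $f,g\in\mathbb R^d$ have bounded, linearly independent components, orthogonal to those of $p$ and $q$ respectively. Bounded components suffice because $p$ and $q$ are bounded.

Take $u=(p,f)$ and $v=(q,g)$. Then $C_{00}=(\mathbb E\,pp^\top)(\mathbb E\,qq^\top)$ is invertible, and $C_{10}$ and $C_{01}$ vanish. Thus $\psi=\operatorname{vec}(fg^\top)$, and $\Lambda$ is invertible because $\kappa$ is bounded below.

Let $\varphi$ be the indicator of the half-space for which $\varphi(W_n)=\mathbf 1\{n^{-1/2}\sum_i\xi(X_i,S_i)>z_{1-\alpha}\|\xi\|\}$. By (a), Algorithm 2 is exact and has limiting power $\Phi(\langle h,\xi\rangle/\|\xi\|-z_{1-\alpha})$. Let $\xi\to\Pi h$. ∎

### B.4 Proof of Theorem 4.4

Identify each reference space with $[0,1]$ under Lebesgue measure. Averaging a test over the orderings of the observations does not change its power function. We may thus assume that it is symmetric, and we put $\phi_0=\phi-\alpha$.

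We use *polarization*. If a bounded symmetric function of $n$ variables has mean zero under $\nu^{\otimes n}$ for all densities $\nu$, then it vanishes almost everywhere. To see this, take $\nu\propto\sum_it_i\mathbf 1_{A_i}$ and extract the coefficient of $t_1\cdots t_n$. If $\phi$ is exact for $\mathcal M$, it follows that for each $p\in\mathcal M$,

$$\int\phi_0(x,s)\prod_{i=1}^np(x_i\mid z_i)\,dx=0\quad\text{for almost every }s=(s_1,\dots,s_n).\tag{7}$$

**(a)** Let $\phi$ be exact, and fix $p\in\mathcal M$. Choose sets $A_1,\dots,A_n,E_1,\dots,E_n$ in the algebra, and put $f_j=\mathbf 1_{E_j}-|E_j|$. For a rational matrix $t$ with $|t_{lj}|\le n^{-2}$, the function

$$\gamma(x'\mid x)=1+\sum_{l,j}t_{lj}\mathbf 1_{A_l}(x)f_j(x')$$

is a conditional density. Apply (7) to the images of $p$ under these countably many channels. With $N_{il}=\int_{A_l}p(x\mid z_i)\,dx$, we get, for all $s$ outside one null set,

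$$\int\phi_0(x,s)\prod_i\Big(1+\sum_j(Nt)_{ij}f_j(x_i)\Big)dx=0.\tag{8}$$

The left side is a polynomial in $t$, so (8) holds for all real $t$.

Fix such an $s$, and suppose that the $p(\cdot\mid z_i)$ are linearly independent. Then the $A_l$ can be chosen so that $N$ is invertible. Take $t=N^{-1}\operatorname{diag}(\tau_1,\dots,\tau_n)$ and compare coefficients in $\tau$. We find that $\phi_0(\cdot,s)$ is orthogonal to $\prod_{i\in I}f_i(x_i)$ for every $I$, including the empty set. It therefore integrates to zero over every rectangle $E_1\times\dots\times E_n$, and so vanishes almost everywhere.

Let $D=\{z:\int\phi_0^2\,dx\,dy>0\}$. We have shown that, for each $p\in\mathcal M$, the $p(\cdot\mid z_i)$ are linearly dependent for almost every $z\in D$. If $\mathcal M$ is not dependent at order $n$, then $D$ is null and $\phi=\alpha$ almost everywhere.

Conversely, let $\mathcal M$ be dependent at order $n$ on a set $D$. The test

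$$\phi=\alpha+\min(\alpha,1-\alpha)\,\mathbf 1_D(z)\chi(x)\chi(y)$$

is exact, by the proof of Lemma 3.1. Let $Z$ be uniform and independent of $(X,Y)$, and let $(X,Y)$ be uniform on the $J$ diagonal squares of side $1/J$. Then $\chi(x)\chi(y)=1$ unless two observations share a square, which has probability at most $n^2/(2J)$. For $J>n^2$, the power exceeds $\alpha$. Under this alternative, the density of $X$ given $Z$ is constant, and it belongs to $\mathcal M$ by data processing.

**(b)** Sufficiency follows from Lemma 3.1, after conditioning on the observations outside $I$.

For necessity, apply (7) to $p(\cdot\mid z)=\nu_{j(z)}$. Here $j:\mathcal Z\to\{1,\dots,r\}$ has level sets in the algebra, and the $\nu_j$ range over a countable dense set of densities. Almost surely the $z_i$ are distinct, so every assignment of the observations to at most $r$ groups is realized by some $j$. By continuity, the resulting identities hold for all densities $\nu_j$.

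Let the symmetric group $\mathfrak S_n$ act on functions by permuting the $x_i$ only. Polarization within each group gives

$$e_H\phi_0=0\quad\text{almost everywhere},\qquad e_H=\sum_{\pi\in H}\pi,\tag{9}$$

whenever $H$ is the group of permutations preserving each part of a partition of $\{1,\dots,n\}$ into at most $r$ parts. For $|I|=r+1$, put $a_I=\sum_{\pi\in\mathfrak S_I}\operatorname{sgn}(\pi)\pi$. Both families are closed under conjugation. Hence

$$\mathcal J=\sum_H\mathbb R[\mathfrak S_n]\,e_H+\sum_Ia_I\,\mathbb R[\mathfrak S_n]$$

is a two-sided ideal of the group algebra.

The irreducible representations of $\mathfrak S_n$ are real and are indexed by Young diagrams. In each of them, the product of the row symmetrizer and the column antisymmetrizer of a tableau of that shape acts as a nonzero operator (Fulton & Harris, 1991, Theorem 4.3). If the diagram has at most $r$ rows, the row symmetrizer is some $e_H$. Otherwise, the column antisymmetrizer has some $a_I$ as a factor. So $\mathcal J$ annihilates no irreducible representation. The group algebra is semisimple, and therefore $1\in\mathcal J$.

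Write $1=\sum_Hc_He_H+\sum_Ia_Id_I$. By (9), $\phi_0=\sum_Ia_I(d_I\phi_0)$. Each summand is bounded and alternating in $(x_i)_{i\in I}$. ∎

### B.5 Proof of Proposition 5.1

Let $D_k(t)=\mathbb E[\chi(G)\chi(G')]$, where the $k$ coordinate pairs of $(G,G')$ are independent standard Gaussian pairs with correlation $t$. The Hermite expansion gives $D_k(t)=\sum_j\omega_jt^j$, where $\omega_j$ is the squared norm of the degree-$j$ component of $\chi$ and $\sum_j\omega_j=1$. Each component is an alternating polynomial, so $\omega_j=0$ for $j<k(k-1)/2$. Hence $D_k$ is increasing and positive on $(0,1]$, and

$$D_k(\rho)\le(\rho/\tau)^{k(k-1)/2}D_k(\tau)\qquad(\rho<\tau\le1).\tag{10}$$

An alternating score in $X$ is also an alternating score in the Gaussian variable inside $f$. For $t>0$, the density ratio of that variable with $m(Z)$ equals $e^{cxm}$ for some $c>0$, up to positive factors depending on $x$ or $m$ alone. By total positivity, $\det[e^{cx_im_j}]$ has the sign $\chi(x)\chi(m)$ (Karlin, 1968). Formula (4) then gives $\Delta_k=D_k(t)\le D_k(\rho)$. For $t=0$, we have $\Delta_k=0$. The first claim follows from Theorem 4.1(b) and (10) with $\tau=1$.

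For the second claim, take $B_k=\lceil k/D_k(\tau)^2\rceil$. By (10), $B_kD_k(\rho)^2\to0$, so the level tends to $\alpha$ uniformly. Under the stated alternatives, the Kendall score has mean at least $D_k(\tau)$, and $B_kD_k(\tau)^2\to\infty$. Hoeffding's inequality gives power tending to one. ∎
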